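\documentclass{article}

\usepackage{parskip}
\usepackage[margin=70pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\nm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\theoremstyle{plain}
\newtheorem{prp}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the central limit theorem for random processes with space varying long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Characiejus and Ra\v ckauskas proved a central limit theorem in a separable space $L^2(\mu)$ for linear processes with independent and identically distributed centred innovations and coefficients $(j+1)^{-d(t)}$. It covers the cases $1/2<d(t)<1$ and $d(t)\equiv1$, under integrability conditions on the variance of the innovations. We give a short proof of both cases at once, under the same assumptions. One elementary bound on the weights of the partial sums, together with dominated convergence, yields the limiting covariance, the Lindeberg condition and the passage to infinite dimensions.
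\end{abstract}

\section{Introduction}

When the autocovariances of a stationary sequence are not absolutely summable, the sequence is said to have long memory, and its partial sums need not be of order $\sqrt n$. For a linear process with coefficients $(j+1)^{-d}$ they are of order $n^{3/2-d}$ if $1/2<d<1$ and of order $\sqrt n\ln n$ if $d=1$. We refer to Giraitis, Koul and Surgailis~\cite{GKS} for the real valued theory.

If the terms of the sequence are random functions, the exponent may differ from point to point. Characiejus and Ra\v ckauskas~\cite{CR13} studied the model
\begin{equation}\label{eq:X}
X_k(t):=\sum_{j=0}^\infty(j+1)^{-d(t)}\varepsilon_{k-j}(t),\qquad k\in\mathbb Z,\ t\in S,
\end{equation}
where $\{\varepsilon_k\}$ are independent and identically distributed centred processes on a measure space $(S,\mathcal S,\mu)$. Their main result, \cite[Proposition~4]{CR13}, says that the partial sums, normalized at each $t$ as above, have a Gaussian limit in $L^2(\mu)$. It assumes that either $1/2<d(t)<1$ for all $t$ or $d(t)=1$ for all $t$, and that the variance of $\varepsilon_0(t)$, suitably weighted, is $\mu$-integrable.

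The proof in \cite{CR13} first finds the asymptotics of the cross-covariances of $\{X_k\}$ and of its partial sums. It then obtains the finite-dimensional distributions from a Gaussian replacement result of Ra\v ckauskas and Suquet~\cite{RS11}, whose conditions require further estimates. Finally, it dominates the variances and applies a criterion of Cremers and Kadelka~\cite{CK} for weak convergence in $L^2(\mu)$. The functional version in \cite{CR14} and the extension to normal operators by D\"uker~\cite{D18} follow the same route. We know of no other proof.

We prove the same theorem without any of these steps. The weights of the innovations in a partial sum are increments of the function $y\mapsto\sum_{1\le m\le y}m^{-d(t)}$. After rescaling they converge pointwise, and they have an explicit majorant whose square is integrable under the assumptions of the theorem. The rest is dominated convergence. The only limit theorem we use is Lindeberg's theorem for real random variables, and no result of the papers above is needed.

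The general devices are not new. Writing rescaled weights as step functions that converge in mean square is the idea of Surgailis's scheme of discrete stochastic integrals (see \cite{S82} and \cite[Section~14.3]{GKS}). Approximation of kernels is used in function spaces by D\"uker and Zoubouloglou~\cite{DZ} for sample autocovariance operators, and by D\"uker, Ruiz-Medina and Zoubouloglou~\cite{DRZ} for functions of Gaussian sequences. Combining a Lindeberg condition with finite-dimensional projections is the classical approach to the central limit theorem in a Hilbert space (see Kandelaki and Sazonov~\cite{KS} and Kundu, Majumdar and Mukherjee~\cite{KMM}). Our contribution is the observation that, for the model \eqref{eq:X}, the single bound of Proposition~\ref{prp:weights} supplies everything this approach requires.

Section~\ref{sec:pre} treats the weights and identifies the limit process. Section~\ref{sec:clt} contains the theorem and its proof.

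\section{Some preliminaries}\label{sec:pre}

The setting is that of \cite{CR13}. The measure $\mu$ is $\sigma$-finite, and the real Hilbert space $L^2(\mu)$, with inner product $\ip{\cdot,\cdot}$ and norm $\nm{\cdot}$, is separable. The processes $\varepsilon_k$, $k\in\mathbb Z$, are defined on $(\Omega,\mathcal F,P)$ and are measurable, independent and identically distributed. For all $s,t\in S$,
\[
\E\varepsilon_0(t)=0,\qquad \sigma^2(t):=\E\varepsilon_0^2(t)<\infty,\qquad \sigma(s,t):=\E[\varepsilon_0(s)\varepsilon_0(t)].
\]
The function $d:S\to(1/2,1]$ is measurable. For each $t$ the series \eqref{eq:X} converges almost surely and in mean square, since its terms are independent and centred and have summable variances.

Throughout, $n\ge3$. Put
\[
A(y,t):=\sum_{1\le m\le y}m^{-d(t)}\quad(y\in\R),\qquad
a_n(t):=\begin{cases}n^{1-d(t)},&d(t)<1,\\ \ln n,&d(t)=1,\end{cases}
\]
where $m$ runs over the integers and an empty sum is zero, and define
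\[
K_n(x,t):=\frac{A(nx+n,t)-A(nx,t)}{a_n(t)},\qquad x\in\R.
\]
As a function of $x$, $K_n$ is constant on each interval $[j/n,(j+1)/n)$, $j\in\mathbb Z$. The coefficient of $\varepsilon_{1-j}(t)$ in $X_k(t)$ is $(k+j)^{-d(t)}$ if $k+j\ge1$ and zero otherwise. Summing over $k$, we obtain for the normalized partial sums
\begin{equation}\label{eq:xi}
\xi_n(t):=\frac1{\sqrt n\,a_n(t)}\sum_{k=1}^nX_k(t)=\frac1{\sqrt n}\sum_{j\in\mathbb Z}K_n(j/n,t)\,\varepsilon_{1-j}(t).
\end{equation}

The first proposition contains the only estimate we need. We write $\chi_B$ for the indicator of $B$, and $y_+^p$ for $y^p$ if $y>0$ and for $0$ if $y\le0$.

\begin{prp}\label{prp:weights}
For all $x\in\R$ and $t\in S$,
\[
\lim_{n\to\infty}K_n(x,t)=K(x,t):=\begin{cases}\int_0^1(x+u)_+^{-d(t)}\dd u,&d(t)<1,\\[2pt] \chi_{(-1,0]}(x),&d(t)=1,\end{cases}
\]
and
\[
0\le K_n(x,t)\le M(x,t):=\kappa(t)\chi_{(-1,1]}(x)+x_+^{-d(t)}\chi_{(1,\infty)}(x),
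\]
where $\kappa(t):=1/(1-d(t))$ if $d(t)<1$ and $\kappa(t):=2$ if $d(t)=1$.
\end{prp}

\begin{proof}
We omit $t$ from the notation. For $y\ge1$, the sum $A(y)$ lies between $\int_1^yu^{-d}\dd u$ and $1+\int_1^yu^{-d}\dd u$. Hence $A(n)\le\kappa a_n$, and for every real $y$ the ratio $A(ny)/a_n$ tends to $y_+^{1-d}/(1-d)$ if $d<1$ and to $\chi_{(0,\infty)}(y)$ if $d=1$. Taking $y=x+1$ and $y=x$ and subtracting gives the limit.

The numerator of $K_n(x)$ is the sum of $m^{-d}$ over the positive integers $m\in(nx,nx+n]$, of which there are at most $n$. It vanishes if $x\le-1$. It never exceeds $A(n)\le\kappa a_n$, because $m^{-d}$ decreases. If $x>1$, it is at most $n(nx)^{-d}\le a_nx^{-d}$.
\end{proof}

For $d(t)<1$, the function $K(\cdot,t)$ is, up to a reflection and a constant factor, the Mandelbrot--Van Ness kernel of fractional Brownian motion at time one~\cite{MVN}. Since $0\le K\le M$ and
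\begin{equation}\label{eq:M}
\int_\R M^2(x,t)\dd x=2\kappa^2(t)+\frac1{2d(t)-1},
\end{equation}
we may define
\[
R(s,t):=\sigma(s,t)\int_\R K(x,s)K(x,t)\dd x,\qquad s,t\in S.
\]
This will be the covariance function of the limit, and we now compute it.

\begin{prp}\label{prp:cov}
If $d(s)=d(t)=1$, then $R(s,t)=\sigma(s,t)$. If $d(s)<1$ and $d(t)<1$, then
\begin{equation}\label{eq:R}
R(s,t)=\frac{[c(s,t)+c(t,s)]\,\sigma(s,t)}{[2-d(s)-d(t)]\,[3-d(s)-d(t)]},\quad\text{where}\quad c(s,t):=\int_0^\infty y^{-d(s)}(y+1)^{-d(t)}\dd y.
\end{equation}
\end{prp}

\begin{proof}
The first claim is immediate. For the second, let $D:=d(s)+d(t)$. If $u<v$, the substitution $x+u=(v-u)y$ gives
\[
\int_\R(x+u)_+^{-d(s)}(x+v)_+^{-d(t)}\dd x=c(s,t)(v-u)^{1-D}.
\]
The integral of the right-hand side over $0<u<v<1$ is $c(s,t)/[(2-D)(3-D)]$. The triangle $0<v<u<1$ contributes the same expression with $s$ and $t$ exchanged, and Tonelli's theorem gives \eqref{eq:R}.
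\end{proof}

The next proposition plays no part in the convergence argument. We include it so that the existence of the limit as a measurable process need not be assumed.

\begin{prp}\label{prp:exist}
There is a measurable zero mean Gaussian process with covariance function $R$.
\end{prp}

\begin{proof}
A jointly measurable function is measurable with respect to the $\sigma$-algebra generated by countably many rectangles. So $\varepsilon_0$ is $\mathcal F_0\otimes\mathcal S$-measurable for some countably generated $\mathcal F_0\subset\mathcal F$, and the space $L^2(\R\times\Omega,\mathcal B(\R)\otimes\mathcal F_0,\mathrm dx\otimes P)$ is separable. Let $g_i(t)$, $i\ge1$, be the coordinates of $(x,\omega)\mapsto K(x,t)\varepsilon_0(\omega,t)$ in an orthonormal basis of this space. They are measurable in $t$ by Fubini's theorem, and $\sum_ig_i(s)g_i(t)=R(s,t)$ by Parseval's identity. With independent standard normal variables $\gamma_i$, take the process $\sum_i\gamma_ig_i(t)$, set to zero where the series diverges.
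\end{proof}

\section{The central limit theorem}\label{sec:clt}

A measurable zero mean process $\eta$ with $\int_S\E\eta^2(t)\,\mu(\mathrm dt)<\infty$ has almost all its paths in $L^2(\mu)$. We regard it as a random element of $L^2(\mu)$, and $\Rightarrow$ denotes convergence in distribution. By Fubini's theorem, a square integrable random variable orthogonal to every $\eta(t)$ is orthogonal to $\ip{\eta,f}$, $f\in L^2(\mu)$. Thus $\ip{\eta,f}$ is a mean square limit of linear combinations of the $\eta(t)$, and these can be chosen knowing only $f$ and the covariance function of $\eta$. Consequently, Gaussian processes give Gaussian random elements, and independent and identically distributed processes give independent and identically distributed random elements.

We use three textbook facts.
\begin{itemize}
\item \emph{Lindeberg's theorem} \cite[Theorem~27.2]{B}. For each $n$, let $U_{n,j}$, $j\in\mathbb Z$, be independent centred real random variables. If $\sum_j\E U_{n,j}^2\to v<\infty$ and $\sum_j\E[U_{n,j}^2;|U_{n,j}|>\delta]\to0$ for each $\delta>0$, then $\sum_jU_{n,j}\Rightarrow N(0,v)$. (Infinite rows reduce to finite ones by discarding terms of total variance at most $1/n$. The case $v=0$ is Chebyshev's inequality.)
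\item \emph{The Cram\'er--Wold device} \cite[Theorem~29.4]{B}. Random vectors in $\R^m$ converge in distribution to a random vector if each linear functional of them converges in distribution to the same functional of that vector.
\item In a separable metric space, $\eta_n\Rightarrow\eta$ if $\E\phi(\eta_n)\to\E\phi(\eta)$ for every bounded $1$-Lipschitz function $\phi$ \cite[Theorem~11.3.3]{Du}.
\end{itemize}

The following is the theorem of Characiejus and Ra\v ckauskas, in the setting of Section~\ref{sec:pre}.

\begin{prp}\label{prp:clt}
\begin{enumerate}[(i)]
\item Let $1/2<d(t)<1$ for all $t\in S$, and let
\[
\int_S\frac{\sigma^2(t)}{[1-d(t)]^2}\,\mu(\mathrm dt)<\infty,\qquad
\int_S\frac{\sigma^2(t)}{[1-d(t)][2d(t)-1]}\,\mu(\mathrm dt)<\infty.
\]
Then $n^{-[3/2-d(\cdot)]}\sum_{k=1}^nX_k\Rightarrow\mathcal G$ in $L^2(\mu)$, where $\mathcal G$ is a zero mean Gaussian process with covariance function \eqref{eq:R}.
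\item Let $d(t)=1$ for all $t\in S$, and let $\int_S\sigma^2(t)\,\mu(\mathrm dt)<\infty$. Then $(\sqrt n\ln n)^{-1}\sum_{k=1}^nX_k\Rightarrow\mathcal G$ in $L^2(\mu)$, where $\mathcal G$ is a zero mean Gaussian process with covariance function $\sigma(s,t)$.
\end{enumerate}
\end{prp}

\begin{remark}\label{rem:one}
By Proposition~\ref{prp:cov}, both parts assert that $\xi_n\Rightarrow\mathcal G$, where $\mathcal G$ is the process of Proposition~\ref{prp:exist}. By \eqref{eq:M}, the assumptions of either part imply
\begin{equation}\label{eq:dom}
\int_S\int_\R M^2(x,t)\,\sigma^2(t)\dd x\,\mu(\mathrm dt)<\infty,
\end{equation}
and this is the only form in which we use the integrability conditions. In particular $\E\nm{\varepsilon_0}^2<\infty$, because $\kappa\ge1$, and $\E\nm{\mathcal G}^2<\infty$, because $0\le K\le M$.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prp:clt}]
For $x\in\R$ put
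\[
Y_n(x):=K_n(x,\cdot)\varepsilon_0,\qquad Y(x):=K(x,\cdot)\varepsilon_0,\qquad Z(x):=\nm{M(x,\cdot)\varepsilon_0}.
\]
Proposition~\ref{prp:weights}, condition \eqref{eq:dom} and dominated convergence on $\R\times\Omega\times S$ give
\begin{equation}\label{eq:Y}
\nm{Y_n(x)}\le Z(x),\qquad\int_\R\E Z^2(x)\dd x<\infty,\qquad\int_\R\E\nm{Y_n(x)-Y(x)}^2\dd x\to0.
\end{equation}
The summands $V_{n,j}:=n^{-1/2}K_n(j/n,\cdot)\varepsilon_{1-j}$ in \eqref{eq:xi} are independent and centred, and $V_{n,j}$ has the law of $n^{-1/2}Y_n(x)$ whenever $x\in[j/n,(j+1)/n)$. Therefore, for every Borel function $\psi\ge0$ on $L^2(\mu)$,
\begin{equation}\label{eq:sum}
\sum_j\E\psi(V_{n,j})=n\int_\R\E\psi\bigl(n^{-1/2}Y_n(x)\bigr)\dd x.
\end{equation}
In particular $\sum_j\E\nm{V_{n,j}}^2<\infty$, so the orthogonal series \eqref{eq:xi} converges to $\xi_n$ also in $L^2(P\otimes\mu)$. The proof proceeds in three steps.

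(a) \emph{Second moments.} Let $Q$ be a bounded linear map from $L^2(\mu)$ into $\R$ or into $L^2(\mu)$. By orthogonality, \eqref{eq:sum} and \eqref{eq:Y},
\begin{equation}\label{eq:Q}
\E\nm{Q\xi_n}^2=\sum_j\E\nm{QV_{n,j}}^2=\int_\R\E\nm{QY_n(x)}^2\dd x\to\int_\R\E\nm{QY(x)}^2\dd x.
\end{equation}

(b) \emph{Linear functionals.} Fix $f\in L^2(\mu)$. By \eqref{eq:Q} with $Q=\ip{\cdot,f}$ and Fubini's theorem,
\[
\sum_j\E\ip{V_{n,j},f}^2\to\int_\R\E\ip{Y(x),f}^2\dd x=\int_S\int_SR(s,t)f(s)f(t)\,\mu(\mathrm ds)\mu(\mathrm dt)=\E\ip{\mathcal G,f}^2.
\]
For $\delta>0$, \eqref{eq:sum}, \eqref{eq:Y} and dominated convergence give
\[
\sum_j\E\bigl[\ip{V_{n,j},f}^2;\,|\ip{V_{n,j},f}|>\delta\bigr]\le\nm f^2\int_\R\E\bigl[Z^2(x);\,\nm fZ(x)>\delta\sqrt n\,\bigr]\dd x\to0.
\]
Hence $\ip{\xi_n,f}\Rightarrow\ip{\mathcal G,f}$ by Lindeberg's theorem.

(c) \emph{Passage to $L^2(\mu)$.} Let $\Pi_m$ be orthogonal projections of finite rank that converge strongly to the identity $I$. By (b) and the Cram\'er--Wold device, $\Pi_m\xi_n\Rightarrow\Pi_m\mathcal G$ for each $m$. If $\phi$ is bounded and $1$-Lipschitz on $L^2(\mu)$, then
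\[
|\E\phi(\xi_n)-\E\phi(\mathcal G)|\le\E\nm{(I-\Pi_m)\xi_n}+|\E\phi(\Pi_m\xi_n)-\E\phi(\Pi_m\mathcal G)|+\E\nm{(I-\Pi_m)\mathcal G}.
\]
Applying \eqref{eq:Q} with $Q=I-\Pi_m$ to the first term, we obtain
\[
\limsup_{n\to\infty}|\E\phi(\xi_n)-\E\phi(\mathcal G)|\le\Bigl(\int_\R\E\nm{(I-\Pi_m)Y(x)}^2\dd x\Bigr)^{1/2}+\E\nm{(I-\Pi_m)\mathcal G}.
\]
Both terms on the right tend to zero as $m\to\infty$ by dominated convergence, with majorants $Z^2$ and $\nm{\mathcal G}$. Thus $\xi_n\Rightarrow\mathcal G$.
\end{proof}

\begin{remark}
With another normalization, the same proof lets short and long memory occur together. Let $d:S\to(1/2,\infty)$ be any measurable function such that
\[
\int_S\sigma^2(t)\Bigl[1+\frac1{2d(t)-1}\Bigr]\mu(\mathrm dt)<\infty,
\]
and take $a_n(t):=A(n,t)$. Then $a_n(t)\ge n^{1-d(t)}$, and $A(ny,t)/a_n(t)\to y_+^{h(t)}$ for every real $y$, where $h(t):=\max\{1-d(t),0\}$. So Proposition~\ref{prp:weights} holds with $\kappa=1$ and $K(x,t)=(x+1)_+^{h(t)}-x_+^{h(t)}$, and \eqref{eq:dom} holds too. The proofs of Propositions~\ref{prp:exist} and~\ref{prp:clt} apply unchanged. They show that $[\sqrt n\,A(n,\cdot)]^{-1}\sum_{k=1}^nX_k$ converges in distribution in $L^2(\mu)$ to a zero mean Gaussian process whose covariance function is $R$, computed with this $K$.
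\end{remark}

\end{document}
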